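# The Trial Complexity of Introspective Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

How much experimentation does it take to learn forecasts that stay true once they are announced? We answer this question, up to logarithmic factors, in Michael's model of introspective forecasting. States and labels are finite, the dynamics are deterministic and come from a known class, and the learner must succeed however its predictions are recorded. To every class and predicted feature we attach a number $I$, the *introspective dimension*. For all sufficiently small error $\varepsilon$ and failure probability, $\Omega(I/\varepsilon)$ trials are necessary and $\widetilde O((I+1)\log|\mathcal L|/\varepsilon)$ suffice, where $\mathcal L$ is the set of labels. The dynamics themselves need not be learnable, and some classes do require the factor $\log|\mathcal L|$. Unless it finds an accurate constant forecast, our learner also chooses almost uniformly among the self-fulfilling predictions. The results bound trials, not running time.

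## 1 Introduction

A forecaster whose announcements move the world cannot learn by watching alone. When a prediction fails, the outcome does not show what should have been predicted, since a different announcement could have produced a different outcome. The forecaster has to experiment, and each situation admits only one experiment.

Michael [2015] formalized this task as *introspective forecasting*. He showed that uniformly random announcements solve it whenever the dynamics are PAC learnable. This method pays at least linearly in the number of labels, which he showed to be unavoidable when the labels have no structure. He also showed that learnability of the dynamics is not necessary. Three questions remained. What is the right necessary and sufficient condition? What structure makes the cost logarithmic in the number of labels? And can a learner choose among self-fulfilling forecasts without bias, meeting the concern of Simon [1954] about manipulation? The last two are posed explicitly in his paper.

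We address all three, measuring cost by the number of trials in the worst case over recorders. This work:

*(i)* introduces a dimension $I$ (cf. Definition 4) that determines this cost up to logarithmic factors for every class of deterministic dynamics on a finite state set, once the error and failure probability are small enough (cf. Theorems 1 and 2);

*(ii)* shows that a simple star number $\sigma$ decides whether the cost is polynomial in the description lengths of dynamics, states, and labels (cf. Corollary 1);

*(iii)* shows that the same number of trials buys an almost unbiased forecaster, with one unavoidable exception concerning constant forecasts (cf. Theorem 1);

*(iv)* confines the explicit dependence on the labels to an additive term $\widetilde O((\sigma+1)\log|\mathcal L|/\varepsilon)$, and shows that some classes need essentially all of it (cf. Theorem 3).

## 2 Overview

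We first describe the ideas informally and place them among earlier results.

### 2.1 Hiding Fixed-Points

A recorder determines which state an announcement leads to. Since the learner must handle every recorder, any collection of states can be presented to it as the consequences of the announcements available in one situation. The one constraint is that these announcements are *different labels*.

The hard instances therefore hide about $n$ self-fulfilling predictions among about $nk$ candidates, with no label used much more than $n$ times. The candidates can be dealt out to about $n$ situations, and each then needs about $k$ trials. The introspective dimension is the largest product $nk$ for which this is possible. Its definition involves no interaction: a prediction counts as hidden if it cannot be recognized even after all other candidates have been tried.

### 2.2 Adaptive Trials

Our learner keeps a list of candidate labels for each state and announces random members of it. First it *prunes* the labels that no consistent dynamics would make true. For most states the list becomes short or rich in fixed-points, and a short random menu can be drawn from it.

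It then *selects* the first fixed-point of each menu, using two tools. A filter removes most of the false candidates while rarely removing a true one. A verifier recognizes a true candidate, so that everything after it can be dropped. The filter makes progress on lists with few fixed-points, and the verifier on lists with many.

### 2.3 Performative Prediction

Predictions that alter their own outcomes are now widely studied under the name of performative prediction [Perdomo *et al.*, 2020]. Kim and Perdomo [2023] learn from randomized trials over a finite set of decisions. Perdomo [2025] shows that calibrated randomized forecasts can always be found, and that they may explain none of the outcome's variance. Our target is different: a forecast that comes true on almost every state where some forecast does.

### 2.4 Bandit Feedback

The closest result is due to Hanneke *et al.* [2026a], whose bandit DS dimension characterizes multiclass PAC learning from right-or-wrong feedback up to logarithmic factors. From it we take the ideas of totalling difficulty across instances and of learning successively shorter lists. There each instance has exactly one correct label. Hutton *et al.* [2026] allow other binary queries, with a quadratic gap in general. Hanneke *et al.* [2026b] allow boundedly many correct labels, and their bandit rate is linear in the number of labels. Their packed dimension, like ours, weights the hypotheses in a witness.

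Here a state may have any number of correct labels, and the feedback is an entire successor state. That state may carry decisive hints, unlearnable noise, or both. In particular, we cannot assume the regression oracle on which reductions for large action sets rely [Qin and Zhang, 2026]. Our theorems do not subsume these works, because we take the worst case over recorders. That quantifier is also what sets our problem apart from general bandit learning, which admits no comparable dimension [Hanneke and Yang, 2023; Brukhim *et al.*, 2025].

We use several known techniques. Definition 2 adapts the star number of Hanneke and Yang [2015], which Foster *et al.* [2020] applied to contextual bandits. Pruning follows version-space elimination [Cohn *et al.*, 1994] and its analysis through stars [Hanneke, 2016]. Our guessers are cost-sensitive one-inclusion predictors [Haussler *et al.*, 1994; Daniely and Shalev-Shwartz, 2014]. We amplify them by boosting and sample compression [Littlestone and Warmuth, 1986; Freund, 1995; David *et al.*, 2016].

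## 3 Framework

Fix a finite set $\mathcal S$ of states, a finite set $\mathcal L$ of at least two labels, a nonempty class $\mathcal T$ of dynamics $t:\mathcal S\to\mathcal S$, and a feature $f:\mathcal S\to\mathcal L$. Michael also has a size parameter and a class of features. The learner is told the size and the feature, so we fix both. Logarithms are to base 2, and all implied constants are absolute.

A **recorder** is any function $\lhd:\mathcal S\times\mathcal L\to\mathcal S$. Under dynamics $t$, the **fixed-points** of a state $s$ are
$$\mathrm{Fix}(s)=\{l\in\mathcal L: f(t(s\lhd l))=l\}.$$
A hypothesis $h:\mathcal S\to\mathcal L$ **errs** at $s$ if $\mathrm{Fix}(s)\ne\emptyset$ and $h(s)\notin\mathrm{Fix}(s)$. Its **error** under a distribution $\mathcal D$ is the mass of the states at which it errs. This is exactly its shortfall from the best possible accuracy.

**Definition 1 (Trial Complexity).** *In a **trial**, the learner sees a fresh state $s\sim\mathcal D$, announces a label $l$, and sees $t(s\lhd l)$. The learner knows $\mathcal T,f,\lhd$, but not $t$ or $\mathcal D$. The **trial complexity** $m(\varepsilon,\delta)$ is the least $m$ for which some randomized learner, for all $\lhd$, $t\in\mathcal T$, and $\mathcal D$, makes at most $m$ trials and returns a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$.*

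A **probe** is a pair $z=(x,l)\in\mathcal S\times\mathcal L$. Dynamics $t$ **hits** $z$ if $f(t(x))=l$, and **misses** it otherwise. Announcing $l$ in $s$ tests the probe $(s\lhd l,l)$, which is a hit exactly when $l\in\mathrm{Fix}(s)$. An **example** is a probe $(x,l)$ together with $t(x)$.

A set $V\subseteq\mathcal T$ is **anchored** if its members all agree on two states $a_0,a_1$ whose successors have different labels. A recorder can defeat any label, without revealing anything about $t\in V$, by sending it to a suitable anchor.

**Definition 2 (Rainbow Star Number).** *Let $V$ be anchored and $t\in V$. An entry $z$ of a sequence of probes is **open** for $t$ in $V$ if $t$ misses $z$, while some member of $V$ hits $z$ and agrees with $t$ on the states of all other entries. A **rainbow star** is a sequence with distinct labels whose entries are all open for the same $t$ and $V$. Let $\sigma$ be the largest length of a rainbow star.*

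An entry stays open when other entries are dropped. Hence *the open entries of any sequence carry at most $\sigma$ distinct labels*.

**Definition 3 (Ambiguity).** *Let $Z$ be a set of probes with distinct states. A **guesser** for $Z$ is a randomized rule that declares each $z\in Z$ a hit or a miss after seeing only the successors of the other states of $Z$. Its **$k$-cost** charges $1$ for each hit declared a miss, and $1/k$ for each miss declared a hit. For a distribution $\nu$ on $\mathcal T$, the **ambiguity** $A_k(Z,\nu)$ is the least expected $k$-cost of a guesser when $t\sim\nu$.*

Let $\rho_z$ be the conditional probability that $t$ hits $z$, given the successors of the other states of $Z$. Optimizing each declaration separately gives
$$A_k(Z,\nu)=\sum_{z\in Z}\mathbb E\,\min\{\rho_z,\ (1-\rho_z)/k\}.\tag{1}$$

**Definition 4 (Introspective Dimension).** *For positive integers $n,k$, a pair $(Z,\nu)$ as above is an **$(n,k)$-blind spot** if:*

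*(i) $|Z|\le 5nk$, and each label occurs in at most $2n$ probes of $Z$;*

*(ii) the support of $\nu$ is anchored, and each of its members hits at most $n$ probes of $Z$;*

*(iii) $A_k(Z,\nu)>n/4$.*

*The **introspective dimension** $I$ is the largest $nk$ for which an $(n,k)$-blind spot exists, or $0$ if there is none.*

**Proposition 1 (Comparison of the Parameters).** *It holds that $\sigma\le I\le 16\,\sigma\log|f\circ\mathcal T|$, where $f\circ\mathcal T=\{f\circ t:t\in\mathcal T\}$.*

*Proof.* Take a rainbow star of length $\sigma\ge1$ for $t$. Its states are necessarily distinct. Let $\nu$ give mass $1/2$ to $t$ and mass $1/(2\sigma)$ to one witness of each open entry. With $k=\sigma$, each term of (1) is at least $1/(2\sigma)$, so this is a $(1,\sigma)$-blind spot.

Now take any $(n,k)$-blind spot. The term of $z$ in (1) is at most $\Pr[t\text{ misses }z\text{ and }\rho_z>0]/k$. Therefore
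$$\text{some } t \text{ has more than } nk/4 \text{ open probes in } Z, \tag{2}$$
with $V$ the support of $\nu$. These probes carry more than $k/8$ labels, so $k<8\sigma$.

The binary entropy of $\rho$ is at least $2\min\{\rho,1-\rho\}$. Thus $2A_k$ is at most the sum, over $z$, of the entropy of the hit indicator of $z$ given the other successors. Conditioning only on the earlier hit indicators cannot decrease these entropies. By the chain rule, $n/2<2A_k\le\log|f\circ\mathcal T|$. Multiply the bounds on $n$ and $k$. $\square$

For example, let states be pairs $(u,y)$ with $u\in\mathbb F_2^r$. Let $\mathcal T$ contain all maps $(u,y)\mapsto(Mu,\phi(u,y))$, with $M$ linear and $\phi$ arbitrary, and let $f$ be any function of the first component. The first components of open probes are linearly independent, so (2) gives $I\le4r$. Yet there may be $2^r$ labels, and learning these dynamics means learning an arbitrary function.

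## 4 Learnability

In Propositions 2–5, the learner knows an anchored set $V$ that contains the true dynamics $t$. The proof of Theorem 1 removes this assumption.

Let $C(s)$ be the set of labels $l$ for which $(s\lhd l,l)$ is hit by some member of $V$ consistent with all trials so far. This list only shrinks, and it always contains $\mathrm{Fix}(s)$. Put $K_0=256(\sigma+1)$. Call $s$ **settled** if $|C(s)|\le K_0$ or $|\mathrm{Fix}(s)|\ge|C(s)|/4$. A settled state stays settled.

**Proposition 2 (Pruning).** *For $\eta,\delta\in(0,1/2]$, with $O\big((\sigma+1)\,\eta^{-1}\log|\mathcal L|\log\frac1{\eta\delta}\big)$ trials one can make the unsettled states have mass less than $\eta$, with probability at least $1-\delta$.*

*Proof.* Put $m_0=16(\sigma+1)$. Proceed in rounds of $\lceil 2m_0/\eta\rceil$ trials. In each trial, announce a uniformly random member of $C(s)$ as it stood at the start of the round, or any label if that list is empty.

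Consider a round whose initial set $U$ of unsettled states has mass $\beta\ge\eta$. By Chebyshev's inequality, at least $m_0$ trials fall in $U$ with probability at least $1/2$. Condition on this. The first $m_0$ such trials test independent probes $z_1,\dots,z_{m_0}$ from one distribution, under which every label has probability at most $1/K_0$.

Let $z_0$ be a further independent draw. In the sequence $z_0,\dots,z_{m_0}$, at most $\sigma$ entries are open and have an unrepeated label. By symmetry,
$$\Pr[z_0\text{ is open}]\le\frac{\sigma}{m_0+1}+\frac{m_0}{K_0}\le\frac18.$$
If $z_0$ is a miss whose label survives the round in its list, then $z_0$ is open. So for $s$ drawn from $\mathcal D$ conditioned on $U$, the surviving misses make up at most $1/8$ of the old list in expectation. With probability at least $1/2$ they make up at most $1/4$ of it. The hits make up less than $1/4$, so the list is then halved. Removing the conditioning, the states of $U$ whose lists are halved have expected mass at least $\beta/4$.

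Put $\Lambda=\log|\mathcal L|$ and
$$\Phi=\sum_{s\in U}\mathcal D(s)\big(\Lambda+\log|C(s)|\big),\qquad\text{so that}\qquad \Lambda\beta\le\Phi\le2\Lambda\beta.$$
No term of $\Phi$ ever increases, and halving the list of $s$ lowers its term by at least $\mathcal D(s)$. A round that starts with $\beta\ge\eta$ thus multiplies $\Phi$ by at most $1-1/(8\Lambda)$ in expectation. Since $\beta$ never increases, after $r$ rounds
$$\Lambda\eta\,\Pr[\beta\ge\eta]\le\mathbb E\big[\Phi\cdot\mathbf 1_{\beta\ge\eta}\big]\le2\Lambda e^{-r/(8\Lambda)}.$$
Take $r=\lceil8\Lambda\ln(2/(\eta\delta))\rceil$. $\square$

Pruning uses only what the data imply with certainty. To go further, the learner must guess. Below, a **predictor** is a set of probes, namely those it declares to be hits.

**Proposition 3 (Weak Predictors).**

*(i) There is a randomized rule that, given $I$ independent examples from any distribution $P$ on probes, returns a predictor that misclassifies expected $P$-mass at most $1/4$.*

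*(ii) Let $w\ge48$, $k=\lfloor w/48\rfloor$, and $n=\lfloor I/k\rfloor+1$. Let $P$ be any distribution on hits, and $Q$ any distribution on probes that gives each label probability at most $1/w$. There is a randomized rule that, given $n-1$ independent examples from $P$ and $4nk$ from $Q$, returns a predictor $A$ with*
$$\mathbb E\,P(\text{probes outside }A)\le 1/3,\qquad \mathbb E\,Q(\text{misses in }A)\le1/16.$$

*Proof.* Let $n,k$ satisfy $nk>I$. Let $Z$ have distinct states and satisfy Definition 4(i). Every distribution on the members of $V$ that hit at most $n$ probes of $Z$ has ambiguity at most $n/4$, since otherwise it would give a blind spot. By the minimax theorem for finite games, a single guesser has expected $k$-cost at most $n/4$ against each such member. Fix one such guesser for every $Z$.

> Given a sequence of examples, classify a probe $z$ as follows. If its state occurs among the examples, answer correctly. Otherwise, append $z$ to the sequence. Let $Z$ consist of the entries whose state occurs once and whose label occurs at most $2n$ times. If $z\notin Z$, declare a miss. If $z\in Z$, follow the guesser for $Z$.

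The set $Z$ depends only on the multiset of probes in the extended sequence. So fix a sequence of at most $5nk$ probes containing at most $n$ hits, and classify each entry from the others. The expected total $k$-cost is at most $n/4$, not counting hits whose label occurs more than $2n$ times.

For (i), take $n=I+1$ and $k=1$. The examples and a test probe form $n$ exchangeable entries, and no label occurs more than $2n$ times. The test probe is thus misclassified with probability at most $1/4$.

For (ii), use the examples from $P$ and only the *misses* among those from $Q$. A test probe from $P$ is one of $n$ exchangeable hits. Its label occurs more than $2n$ times only if more than $n$ draws from $Q$ carry it. By Markov's inequality, this has probability at most $4k/w\le1/12$. So the test probe is declared a miss with probability at most $1/4+1/12$.

A test probe from $Q$ is one of $4nk+1$ exchangeable draws. In expectation, at most $nk/4$ of these are misses that are declared hits when classified from the others. This gives the bound $1/16$. $\square$

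**Proposition 4 (Verifiers and Filters).** *Let $W$ be a distribution on probes, $\theta\in(0,1/2]$, and $\ell=\log((I+1)/\theta)$.*

*(i) From $O((I+1)\ell^2/\theta)$ examples from $W$, one can compute a **verifier**: a predictor that misclassifies expected $W$-mass at most $\theta$.*

*(ii) Let $w,Q$ be as in Proposition 3. From $O((I/w+1)\ell^2/\theta)$ examples from $W$ and $O((I+w)\ell)$ examples from $Q$, one can compute a **filter**: a predictor $A$ with*
$$\mathbb E\,W(\text{hits outside }A)\le\theta,\qquad\mathbb E\,Q(\text{misses in }A)\le1/8.$$

*Proof.* Call every probe *relevant* in case (i), and only the hits in case (ii). Use the corresponding rule of Proposition 3, which takes $n-1$ examples from $P$, with $n=I+1$ in case (i). Regard its coins, and in case (ii) its examples from $Q$, as its *seed*.

> Draw $N$ examples from $W$, and give each relevant one weight $1$. If none is relevant, return the empty predictor. Otherwise repeat the following $R$ times, with $R$ odd. Run the rule with a fresh seed, taking $P$ proportional to the weights, and double the weights of the examples it misclassifies. Return the majority vote of the $R$ predictors.

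Each repetition multiplies the total weight by at most $4/3$ in expectation. A relevant example that the majority misclassifies has weight at least $2^{R/2}$. So such an example exists with probability at most $N(\sqrt8/3)^R$. This is at most $\theta/3$ for some $R=O(\log(N/\theta))$.

Fix the seeds, which are independent of the $N$ examples. The output is determined by a sequence of at most $nR$ indices and the examples at those indices. Counting the empty predictor, there are at most $2N^{nR}$ such descriptions. Consider a fixed description. The probability that it misclassifies relevant probes of $W$-mass above $\theta/3$, yet none among the other examples, is at most $(1-\theta/3)^{N-nR}$. For a suitable $N=O(n\ell^2/\theta)$, with $R=O(\ell)$, the union bound over descriptions is at most $\theta/3$. The expected mass of misclassified relevant probes is therefore at most $\theta$.

In case (ii), each of the $R$ predictors contains misses of expected $Q$-mass at most $1/16$, because its seed is fresh. A miss in the majority lies in at least half of them, which gives the bound $1/8$. Finally, $n=O(I/w+1)$, and the seeds use $4nkR=O((I+w)\ell)$ examples from $Q$. $\square$

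On lists of length about $w$, the filter needs accuracy $\theta\approx\varepsilon/w$. Its cost per unit of $1/\theta$ is only about $I/w$, so the factors of $w$ cancel. This keeps the total nearly linear in $I$.

**Proposition 5 (Selecting).** *Let $K\ge256$ be a power of two, and $\varepsilon\in(0,1/2]$. Suppose that each state $s$ has a known ordered **menu** of at most $K$ distinct labels. Let $g(s)$ be the first fixed-point in the menu, when there is one. Put $\mu=\log((I+K)/\varepsilon)$. With $O((I+K)\mu^6/\varepsilon)$ trials, one can compute $h$ such that*
$$\mathbb E\,\mathcal D\{s: g(s)\text{ exists and }h(s)\ne g(s)\}\le\varepsilon.$$

*Proof.* We now write $C(s)$ for an ordered list, initially the menu. Let $\eta$ be a small number chosen below. Wherever a step asks for a label that is undefined, use an arbitrary one.

Pass through levels $w=K/2,K/4,\dots,64$. At the start of level $w$, all lists have length at most $2w$. Let $B$ denote the current set of states whose lists are longer than $w$. The level consists of $\lceil10\ln(1/\eta)\rceil$ rounds of the following form.

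> Let $W$ be the law of $(s\lhd l,l)$, for $s\sim\mathcal D$ and $l$ uniform in $C(s)$. Let $Q$ be its law conditioned on $s\in B$. Train a filter $A$ with $\theta=\eta/w$. To obtain the $M$ examples it needs from $Q$, make $\lceil8(M+\ln(1/\eta))/\eta\rceil$ separate trials and keep those that fall in $B$. If there are too few, let $A$ contain all probes.
>
> For each $s\in B$, choose a uniformly random *pivot* $l_s\in C(s)$. Train a verifier with $\theta=\eta$ for the law of $(s\lhd l_s,l_s)$, $s\sim\mathcal D$.
>
> For each $s\in B$, delete the labels whose probes lie outside $A$. If the verifier declares the pivot a hit, also delete all labels after the pivot.

At the end of the level, truncate all lists to length $w$. After the last level, train one verifier with $\theta=\eta$ for each of the 64 positions. Let $h(s)$ be the first label of $C(s)$ that is declared a hit.

*Safety.* In one round, the states at which the filter deletes $g(s)$ have expected mass at most $2w\cdot\eta/w=2\eta$. A pivot that precedes $g(s)$ is a miss, so it deletes $g(s)$ only if the verifier is wrong. Each round therefore loses $g(s)$ on expected mass at most $3\eta$.

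*Progress.* Put $\Psi=\sum_{s\in B}\mathcal D(s)|C(s)|$, so that $w\mathcal D(B)\le\Psi\le2w\mathcal D(B)$. Consider $s\in B$ whose list has $c$ labels. Suppose that $u$ of them are hits and $v$ are misses lying in $A$. The filter deletes at least $c-u-v$ labels. With a perfect verifier, the pivot deletes at least $u(u-1)/(2c)$ labels in expectation. The two deletions together remove at least their average, and
$$\frac{c-u-v}{2}+\frac{u(u-1)}{4c}=\frac c4+\frac{(c-u)^2}{4c}-\frac u{4c}-\frac v2\ \ge\ \frac{c-1}4-\frac v2.\tag{3}$$

Sum (3) over $B$ with weights $\mathcal D(s)$. Errors of the verifier reduce the expected deletions by at most $2w\eta$. If the filter obtained its examples, then $\mathbb E\sum_{s\in B}\mathcal D(s)v\le2w\mathcal D(B)/8\le\Psi/4$. A shortage of examples adds at most $2w\eta$ to this: either $\mathcal D(B)<\eta$, or the shortage has probability at most $\eta$ by the Chernoff bound. Since $\mathcal D(B)\le\Psi/64$, the expected decrease in $\Psi$ is at least
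$$\Psi/4-\Psi/256-\Psi/8-O(w\eta)\ \ge\ \Psi/10-O(w\eta).$$
After the rounds of the level, $\mathbb E\Psi=O(w\eta)$. Truncation thus affects expected mass $O(\eta)$.

There are $O(\log K\log(1/\eta))$ rounds, and the final verifiers add error at most $64\eta$. The total expected error is $O(\eta\log K\log(1/\eta))$, which is at most $\varepsilon$ for some $\eta=\Theta(\varepsilon/\mu^2)$. By Proposition 4, each of the $O(\mu^2)$ rounds and each final verifier takes $O((I+K)\mu^2/\eta)$ trials. $\square$

To express unbiasedness, let the learner draw an independent, uniformly random order of $\mathcal L$ for each state $s$. Let $h^*(s)$ be the first member of $\mathrm{Fix}(s)$ in that order. On the states that have fixed-points, $h^*$ is a uniformly random hypothesis of error zero.

**Theorem 1 (Sufficient Number of Trials).** *Let $\varepsilon,\delta\in(0,1/2]$ and $\lambda=\log((I+1)/(\varepsilon\delta))$. Then*
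$$m(\varepsilon,\delta)=O\!\left(\frac{(I+1)\lambda^8+(\sigma+1)\,\lambda\log|\mathcal L|}{\varepsilon}\right).$$
*Moreover, there is a learner within this bound whose hypothesis $h$, with probability at least $1-\delta$, satisfies one of the following:*

*(a) $h$ is constant, and comes true on mass at least $1-\varepsilon$;*

*(b) the states where $h^*(s)$ exists and differs from $h(s)$ have mass at most $\varepsilon$.*

*If $\mathcal T$ is itself anchored, the learner can ensure (b) with probability at least $1-\delta$.*

*Proof.* Let $K$ be the least power of two that is at least $K_0$ and at least $4\ln(16/(\varepsilon\delta))$.

> Make one trial, and let $l_0$ be the label of the successor observed. Announce $l_0$ in the next $\lceil\ln(4/\delta)/\varepsilon\rceil$ trials. If it always comes true, return the constant $l_0$. Otherwise two successors with different labels have been seen; let $V$ be the set of dynamics consistent with both observations. If $\mathcal T$ is anchored, skip this test and take $V=\mathcal T$.
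>
> Prune with parameters $\varepsilon/4$ and $\delta/4$. Let the menu of $s$ consist of the first $K$ labels of the resulting list, or all of them if there are fewer, in the random order of $s$.
>
> Run the selection procedure on these menus $O(\log(1/\delta))$ times independently, with error parameter $\varepsilon/64$. Return the plurality vote.

The test returns a constant that violates (a) with probability at most $\delta/4$. If it does not return, then $V$ is anchored and contains $t$. Pruning then leaves unsettled mass below $\varepsilon/4$, except with probability $\delta/4$.

The orders are independent of the pruned lists, and those lists contain all fixed-points. So $g(s)=h^*(s)$ whenever the menu of $s$ contains any fixed-point. For a settled state with a fixed-point, the menu contains none with probability at most $(3/4)^K\le\varepsilon\delta/16$. By Markov's inequality, such states have mass at most $\varepsilon/4$, except with probability $\delta/4$.

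Each selection run differs from $g$ on mass at most $\varepsilon/8$ with probability at least $7/8$; call such a run good. By Hoeffding's inequality, at least three quarters of the runs are good, except with probability $\delta/4$. Where the plurality differs from $g(s)$, at least half of the runs do too. At least a quarter of all runs are then both good and wrong at $s$. Such states have mass at most $4\cdot\varepsilon/8$.

Adding the three masses gives (b). The count of trials follows from Propositions 1, 2, and 5, since $K=O(\sigma+\lambda)$ and $\mu=O(\lambda)$. $\square$

The class $\mathcal T$ is anchored, for instance, if two states with different labels are absorbing under all its dynamics. In general, alternative (a) cannot be removed. Let $\mathcal S=\mathcal L=\{0,\dots,N\}$, and let $f$ be the identity. For $1\le j\le N$, let $t_j$ fix $j$ and send all other states to $0$. Every nonempty anchored set is a singleton, so $I=0$. Under the recorder $s\lhd l=l$, the fixed-points are $0$ and $j$. An unbiased learner must output $j$ about half the time, which takes $\Omega(N)$ trials.

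We turn to necessity. The proof converts a fast learner into a guesser that is too good to exist.

**Theorem 2 (Necessary Number of Trials).** *For all $\varepsilon,\delta\in(0,2^{-15}]$, it holds that $m(\varepsilon,\delta)\ge2^{-26}\,I/\varepsilon$.*

*Proof.* Assume $I\ge1$. Let $(Z,\nu)$ be an $(n,k)$-blind spot with $nk=I$ and anchors $a_0,a_1$. Consider a successful learner that makes at most $m$ trials. Our guesser knows the successors of the anchors, and answers any probes on them correctly. Let $Z'$ be the remaining probes.

Put $\gamma=2^{-15}$ and $p=\varepsilon/\gamma$. Independently of $t$, we will choose a recorder, a set $X$ of states of $Z'$, and for each $z=(x,l)\in Z'$ a *home* $s_z\in X$ with $s_z\lhd l=x$. From $X$ the recorder will lead only to anchors and states of $Z'$, and from $a_0$ only to anchors. Let $\mathcal D$ spread mass $p$ uniformly over $X$ and put the rest on $a_0$.

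> To guess $z=(x,l)$, simulate the learner under $\mathcal D$, answering its trials from the known successors. If a trial requires $t(x)$, abort and declare a hit. Otherwise obtain a hypothesis $h$, and declare a hit exactly if $h(s_z)=l$.

Use the same random choices for every $z$. Each completed simulation then coincides with one real run against $t$. The number of aborted simulations is at most the number of that run's trials in $X$, whose expectation is at most $pm$. The expected number of states of $X$ at which $h$ errs is at most $(\varepsilon/p+\delta)|X|\le2\gamma|X|$.

*Case $k\le256$.* Take the recorder $s\lhd l=s$, let $X$ be all states of $Z'$, and let $s_z=x$. The only fixed-point of $x$ is $f(t(x))$, so a completed simulation is wrong only if $h$ errs at $x$. Hence
$$n/4<A_k(Z,\nu)\le pm+10\gamma nk\le pm+n/8.$$
This gives $pm\ge n/8\ge I/2048$.

*Case $k>256$.* Take $16n$ bins. Independently for each label, place its probes in $Z'$ into distinct bins uniformly at random. Two probes then share a bin with probability at most $1/(16n)$. Represent each nonempty bin by the state of one of its probes, and make that state the home of all its probes. Let $X$ be the set of these representatives.

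Set $s\lhd l=x$ if $s$ is the home of $(x,l)$. In all other cases, let $s\lhd l$ be an anchor whose successor's label is not $l$. The fixed-points of $s\in X$ are then exactly the labels of the hits in its bin.

Completed simulations declare at most one hit per bin. So the expected number of misses declared hits is at most $pm+16n$. If a hit is declared a miss, then either it shares its bin with another hit, or it is the only hit there and $h$ errs at its home. There are at most $n$ hits, so the expected number of these mistakes is at most $n/16+32\gamma n$. Hence
$$\frac n4<A_k(Z,\nu)\le\frac{pm+16n}{k}+\frac n{16}+32\gamma n\le\frac{pm}k+\frac{3n}{16}.$$
This gives $pm\ge I/16$.

In both cases, $m\ge\gamma I/(2048\,\varepsilon)$. $\square$

**Corollary 1 (Condition for Logarithmic Dependence on Labels).** *A family of environments can be learned with a number of trials polynomial in $\log|\mathcal T|$, $\log|\mathcal S|$, $\log|\mathcal L|$, $1/\varepsilon$, and $1/\delta$ if and only if $\sigma$ is bounded by a polynomial in the first three quantities.*

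*Proof.* Combine Proposition 1 with Theorems 1 and 2. $\square$

Necessity here does not rest on recorders that are hard to evaluate. Every part of a rainbow star is a rainbow star. So if $\sigma$ is superpolynomial, the proof of Theorem 2 defeats any learner that makes polynomially many trials using a lookup table of polynomial size.

It remains to see whether the term in $\log|\mathcal L|$ is needed. For some classes it is, so no bound in terms of $I$, $\varepsilon$, and $\delta$ alone is possible.

**Theorem 3 (Necessity of the Logarithm).** *For all integers $b,q\ge2$, there is an environment with $|\mathcal L|=b^q+q$ and $b-1\le\sigma\le I<4b$ such that, for $\varepsilon,\delta\in(0,1/4]$,*
$$m(\varepsilon,\delta)\ge\frac{q(b-1)}{16\,\varepsilon}=\Omega\!\left(\frac{\sigma\log|\mathcal L|}{\varepsilon\log(\sigma+1)}\right).$$

*Proof.* Let $\mathcal S=\mathcal L$ consist of the words in $[b]^q$ and the numbers $0,\dots,q-1$, and let $f$ be the identity. Write $\mathrm{lcp}$ for the length of the longest common prefix of two words. For each word $y$, let $t_y$ fix $y$ and all numbers, and send every other word $x$ to $\mathrm{lcp}(x,y)$. The numbers $0$ and $1$ anchor the class. The probes $(x,x)$, for the $b-1$ words $x$ that differ from $y$ only in the first digit, form a rainbow star.

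Suppose that a set of probes has at least two open entries for $t_y$. Their states are distinct words. Let $j$ be the largest value of $\mathrm{lcp}(x,y)$ among them, attained at $x_1$. A witness $t_{y'}$ for another open state $x$ agrees with $t_y$ at $x_1$, so $y'$ shares its first $j$ digits with $y$. Since the two dynamics differ at $x$, we must have $\mathrm{lcp}(x,y)=j$.

Thus all open states have value $j$, and $j<q$. The witness of each matches it in digit $j+1$ and matches no other open state there. These digits are therefore distinct, and they differ from that of $y$. So at most $b-1$ entries are open, and (2) gives $I<4b$.

Now give mass $2\varepsilon$ to a state $s_0$ and the rest to another state. Let $s_0\lhd l=l$ for words $l$. In all other cases, let $s\lhd l$ be a number different from $l$. Error at most $\varepsilon$ requires $h(s_0)=y$, and only words announced at $s_0$ reveal anything about $y$.

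Draw $y$ uniformly, and fix the learner's coins and the sampled states. Regard as guesses the words announced at $s_0$, then $h(s_0)$ if it is a word, and then all words in a fixed order. Consider the guesses that are right in the first $i-1$ digits. Let $Y_i$ count the distinct wrong values of digit $i$ that they try before the right one.

Until the right value is tried, all feedback is determined by the first $i-1$ digits of $y$. Those digits also determine $Y_1,\dots,Y_{i-1}$. Hence the $Y_i$ are independent and uniform on $\{0,\dots,b-1\}$. By symmetry, $\sum_iY_i\ge q(b-1)/2$ with probability at least $1/2$.

Success requires at least $\sum_iY_i$ trials at $s_0$, and the expected number of such trials is at most $2\varepsilon m$. By Markov's inequality, $3/4\le1/2+4\varepsilon m/(q(b-1))$. $\square$

## 5 Conclusions

Up to logarithmic factors, the experimentation needed to forecast under every recorder is set by one quantity: the size of the largest collection of predictions, with suitably varied labels, among which the true ones can hide. The dynamics need not be learnable, and the number of labels enters explicitly only through one logarithm. Constant forecasts aside, an almost unbiased choice among self-fulfilling predictions costs only logarithmic factors more than an arbitrary one.

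Our learner searches the class and solves minimax problems, and we make no claim about its running time. Identifying the classes for which these steps can be made efficient is open. So is the extension to stochastic dynamics, and to dynamics outside the known class.

We have not tried to optimize the power of $\lambda$ in Theorem 1. A more structural question is which classes need the factor $\log|\mathcal L|$. Theorem 3 obtains it from a deep sequential search, and deciding whether such searches are its only source would be a step toward infinite label sets.

## References

[Brukhim *et al.*, 2025] N. Brukhim, A. Pacchiano, M. Dudík, and R. Schapire. On the Hardness of Bandit Learning. arXiv:2506.14746, 2025.

[Cohn *et al.*, 1994] D. Cohn, L. Atlas, and R. Ladner. Improving Generalization with Active Learning. *Machine Learning*, 15(2), 1994.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal Learners for Multiclass Problems. In *Proc. COLT*, 2014.

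[David *et al.*, 2016] O. David, S. Moran, and A. Yehudayoff. Supervised Learning through the Lens of Compression. In *Proc. NIPS*, 2016.

[Foster *et al.*, 2020] D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-Dependent Complexity of Contextual Bandits and Reinforcement Learning: A Disagreement-Based Perspective. arXiv:2010.03104, 2020.

[Freund, 1995] Y. Freund. Boosting a Weak Learning Algorithm by Majority. *Information and Computation*, 121(2), 1995.

[Hanneke, 2016] S. Hanneke. Refined Error Bounds for Several Learning Algorithms. *Journal of Machine Learning Research*, 17, 2016.

[Hanneke and Yang, 2015] S. Hanneke and L. Yang. Minimax Analysis of Active Learning. *Journal of Machine Learning Research*, 16, 2015.

[Hanneke and Yang, 2023] S. Hanneke and L. Yang. Bandit Learnability Can Be Undecidable. In *Proc. COLT*, 2023.

[Hanneke *et al.*, 2026a] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC Learning with Bandit Feedback: Sharp Sample Complexity in the Realizable Setting. arXiv:2605.25678, 2026.

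[Hanneke *et al.*, 2026b] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC Learning with Multiple Correct Answers. arXiv:2611.05133, 2026.

[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-Functions on Randomly Drawn Points. *Information and Computation*, 115(2), 1994.

[Hutton *et al.*, 2026] C. Hutton, A. Melrod, and H. Shao. PAC Learning with Query Feedback. arXiv:2610.24332, 2026.

[Kim and Perdomo, 2023] M. Kim and J. C. Perdomo. Making Decisions under Outcome Performativity. In *Proc. ITCS*, 2023.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating Data Compression and Learnability. Technical report, University of California, Santa Cruz, 1986.

[Michael, 2015] L. Michael. Introspective Forecasting. In *Proc. IJCAI*, 2015.

[Perdomo, 2025] J. C. Perdomo. Revisiting the Predictability of Performative, Social Events. arXiv:2503.11713, 2025.

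[Perdomo *et al.*, 2020] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative Prediction. In *Proc. ICML*, 2020.

[Qin and Zhang, 2026] H. Qin and C. Zhang. Taming the Monster Every Context: Complexity Measure and Unified Framework for Offline-Oracle Efficient Contextual Bandits. arXiv:2602.09456, 2026.

[Simon, 1954] H. Simon. Bandwagon and Underdog Effects and the Possibility of Election Predictions. *The Public Opinion Quarterly*, 18(3), 1954.
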